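\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{Ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\tot}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\bf #1:}\ }

\begin{document}
\title{The Minimax Latency of Non-Convex Digital Federated Learning
under Wireless and Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), a few slow uplinks can dominate the training time. Ul Abrar and Michelusi proposed to give such devices less weight, and bounded the resulting stationarity error by an initialization term, a model bias and a variance. We determine the best possible performance on their digital uplink for smooth non-convex objectives. One explicit formula gives the minimax latency in terms of the individual link rates, the gradient bound and the data heterogeneity, up to logarithmic factors in latency and accuracy. It is attained by a biased scheme whose convergence bound has no variance term. The converse covers every interactive randomized protocol, with unlimited local computation and a free downlink, in polylogarithmic dimension. It holds even when the local gradients differ by only a polylogarithmic multiple of the target accuracy. The formula shows how many of the slowest devices can be silenced and how much the others must transmit.
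\end{abstract}

\section{Introduction}
Training a model on data held by phones and sensors is often limited more by the radio uplink than by computation. In federated learning (FL), $N$ devices and a parameter server (PS) address
\begin{align}
\min_{\bv w\in\mathbb R^d}F(\bv w)\triangleq\frac1N\sum_{m\in[N]}f_m(\bv w),\tag{P}
\end{align}
where only device $m$ knows $f_m$. When path losses differ, so does the time needed to upload a bit. One must then decide how much to hear from each device.

Ul Abrar and Michelusi \cite{AM} study this question for stochastic gradient descent (SGD) with average participation levels $p_m$. Consider $L$-smooth objectives with initial gap $\Delta$, gradient bound $G$ and data heterogeneity $\kappa$. Their non-convex result \cite[Thm.~2]{AM} states that, for a step size $\eta\le1/L$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bv w_t)\|^2\le\frac{4\Delta}{\eta T}+2N\kappa^2\sum_{m}\Big(p_m-\frac1N\Big)^2+2\eta L\zeta .\label{old}
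\end{align}
For digital transmission, $\zeta\ge G^2\sum_mp_m^2(1/\beta_m-1)$, where $\beta_m$ is the probability that link $m$ is usable. Optimizing \eqref{old} does not tell us which of its terms are forced by the network and which are due to SGD.

We answer this question for the digital uplink. Order the link rates as $R_1\le\dots\le R_N$. For an accuracy $\epsilon$, define
\begin{align}
\Upsilon_m\triangleq\min\Big\{\frac N{\sqrt m},\ \frac G\epsilon,\ \frac\kappa\epsilon\sqrt{\frac Nm}\Big\},\qquad
\mathcal M\triangleq\Big\{m\in[N]:\frac mN\ge\max\Big\{\frac\epsilon G,\frac{\epsilon^2}{\kappa^2}\Big\}\Big\}.\label{ups}
\end{align}
Equivalently, $\mathcal M=\{m:m\Upsilon_m\ge N\}$. We show that the least latency needed to reach $\E\|\nabla F\|^2\le\epsilon^2$ is
\begin{align}
\mathcal T(\epsilon)\triangleq\frac{dL\Delta}{\epsilon^2}\,\max_{m\in\mathcal M}\ \frac{m^2\,\Upsilon_m}{N^2R_m},\label{T}
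\end{align}
up to logarithmic factors in the latency and in $\epsilon$.

\subsection{Related Works and Motivation}
For over-the-air aggregation, Xiang et al.\ \cite{Xiang} remove the bias of \cite{AM} and obtain an $O(1/\sqrt T)$ rate. On identical digital links, MARINA \cite{MARINA} and DASHA \cite{DASHA} compress gradient differences and upload $O(Nd+\sqrt N\,dL\Delta/\epsilon^2)$ real numbers. DASHA has been extended to partial participation \cite{DASHAPP}. An $\epsilon^{-3}$ scaling under bounded heterogeneity is known for uncompressed device sampling \cite{Mime,Patel}. Our scheme combines these ideas, and on identical links it gives no better order than they suggest. What it adds is the allocation over unequal links.

The non-convex lower bounds that we know restrict the algorithm. They count oracle calls \cite{Carmon,Peng}, or they constrain the local updates or the form of the messages \cite{Patel,Huang,Shadow,Tyurin26}. The last two of these works allow unequal link speeds. Unrestricted bit lower bounds are known for approximate global minimization \cite{TL,AK} and for discrete local search \cite{BDN}. None of these results gives \eqref{T}.

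The main obstacle to an unrestricted converse is the pair of bounds $G,\kappa$ assumed in \cite{AM}. The chain function of \cite{Carmon} has gradients of order $\sqrt{L\Delta}$. Splitting it among devices makes their objectives very different, while giving it to all of them lets one device solve the problem alone. We need objectives that are nearly equal and still hide the solution from every device.

\subsection{Contributions and Organization}
\begin{enumerate}
\item We give a biased digital scheme that removes the variance term of \eqref{old}, sharpens its bias term, and has latency $O(\ln^2(eN)\,\mathcal T(\epsilon))$ (Theorem~\ref{thm:up}).
\item We prove a converse for all protocols and all rate profiles that matches up to logarithms (Theorem~\ref{thm:low}). The bounds $G$ and $\kappa$ may be arbitrarily small relative to $\sqrt{L\Delta}$. This is our main result.
\item For the converse, we construct an objective with $K$ sequential hidden stages whose gradient is only polylogarithmic in $K$. We also prove a distributed data processing inequality for arbitrary priors on the hypercube.
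\end{enumerate}
Sec.~\ref{sec:model} describes the model and the scheme, Sec.~\ref{sec:conv} its convergence, and Sec.~\ref{sec:opt} its optimality. Sec.~\ref{sec:concl} concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $[N]=\{1,\dots,N\}$. Entropy $H$ and mutual information $I$ are in nats. The constants hidden by $O(\cdot)$ are absolute. We write $\ell_N=\ln(eN)$, so that $\sum_{m\le N}1/m\le\ell_N$, and $\ell_\epsilon=\ln(L\Delta/\epsilon^2)$.

\section{System Model and Wireless FL}\label{sec:model}
There are $N\ge2$ devices, and training starts at $\bv w_0=\bv 0$. As in \cite{AM}, the downlink is noiseless and only uplink time is charged. Devices may therefore use full-batch gradients, as they do in the experiments of \cite{AM}. We adopt the non-convex assumptions of that work.

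\begin{Ass}\label{a1}
Each $f_m$ has an $L$-Lipschitz gradient, and $f_m(\bv0)-\inf f_m\le\Delta$.
\end{Ass}
\begin{Ass}\label{a2}
For all $\bv w$, we have $\max_m\|\nabla f_m(\bv w)\|\le G$ and $\frac1N\sum_m\|\nabla f_m(\bv w)-\nabla F(\bv w)\|^2\le\kappa^2$.
\end{Ass}
\noindent Throughout, we take
\begin{align}
0<2\epsilon\le\kappa\le\min\{G,\sqrt{L\Delta}\}.\label{range}
\end{align}
The condition $\kappa\le G$ loses nothing, because a variance is at most a second moment. The condition $\kappa^2\le L\Delta$ selects the range in which the heterogeneity bound is informative, since Assumption~\ref{a1} already gives $\|\nabla f_m(\bv0)\|^2\le2L\Delta$.

\subsection{Digital Transmission}
We use the time-division uplink of \cite{AM} with given channel thresholds. In each round, link $m$ exceeds its threshold with probability $\beta_m>0$, independently over devices and rounds. It can then carry $R_m$ bits per second without error. If device $m$ sends $b_m$ bits in total, the \emph{latency} is $\sum_mb_m/R_m$.

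For the converse we allow any \emph{protocol} of the following kind. All parties share a random seed, independent of the objectives, which may include all channel states and all coins. They also see every bit sent so far. From this information the PS either halts with an output $\hat{\bv w}$ or selects a device $m$. That device sends a bit, which may be any function of $f_m$ and the shared information.

A protocol has \emph{accuracy} $\epsilon$ if $\E\|\nabla F(\hat{\bv w})\|^2\le\epsilon^2$ whenever Assumptions~\ref{a1} and \ref{a2} hold. The \emph{minimax latency} $\tau^\star(\epsilon)$ is the infimum, over such protocols, of the worst-case expected latency.

\subsection{Biased FL with Gradient Tracking}\label{sec:scheme}
Devices outside $\mathcal M$ stay silent and have $p_m=0$. For $m\in\mathcal M$, set
\begin{align}
p_m=\frac1{|\mathcal M|},\qquad q_m=128\,\ell_N\,\eta L\,\frac{m\Upsilon_m}{N^2},\qquad r_m=\frac{\eta L}{\Upsilon_m},\qquad s=\eta L\epsilon .\label{design}
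\end{align}
When its link is usable, device $m$ transmits with probability $q_m/\beta_m$. Its transmission indicator $\chi_{m,t}$ thus has mean $q_m$. The quantizer $\mathcal Q$ rounds each coordinate, independently and without bias, to an adjacent multiple of $s/\sqrt d$, as in \cite{QSGD}. An integer $i$ is sent as a sign and a unary code, using $|i|+2$ bits.

Rounds are indexed by $-T<t<T$. The model stays at $\bv0$ during the warm-up rounds $t\le0$. The PS keeps an estimate $\bv v_{m,t}$ of
\[
\bv g_{m,t}\triangleq\begin{cases}(1+t/T)\nabla f_m(\bv0),&-T\le t\le0,\\ \nabla f_m(\bv w_t),&t\ge0,\end{cases}
\]
starting from $\bv v_{m,-T}=\bv0$, and it broadcasts $\hat{\bv g}_t=\sum_mp_m\bv v_{m,t}$. Each device has a reference vector: $\bv o_{m,t}=\bv v_{m,t}$ if $\Upsilon_m=N/\sqrt m$, and $\bv o_{m,t}=\hat{\bv g}_t$ otherwise. The updates are
\begin{align}
\bv x_{m,t}&=\bv g_{m,t}-\bv g_{m,t-1}+r_m(\bv g_{m,t-1}-\bv o_{m,t-1}),\label{x}\\
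\bv v_{m,t}&=(1-r_m)\bv v_{m,t-1}+r_m\bv o_{m,t-1}+\frac{\chi_{m,t}}{q_m}\mathcal Q(\bv x_{m,t}),\label{v}\\
\bv w_{t+1}&=\bv w_t-\eta\hat{\bv g}_t,\qquad t\ge0 .
\end{align}
The output is drawn uniformly from $\bv w_0,\dots,\bv w_{T-1}$. The first choice of reference is the DASHA recursion \cite{DASHA}. The second is a centered form of momentum variance reduction \cite{STORM}.

Let $\tilde F=\sum_mp_mf_m$, $\tilde{\bv g}_t=\sum_mp_m\bv g_{m,t}$ and $\bv e_{m,t}=\bv v_{m,t}-\bv g_{m,t}$. For a sequence $\bv b_t$, write $\tot{\bv b}=\sum_{t=-T}^{T-1}\E\|\bv b_t\|^2$, with the convention $\bv x_{m,-T}=\bv0$.

\begin{lemma}\label{lem:track}
Suppose that $q_m\le\beta_m$ and $r_m\le1$ for all $m\in\mathcal M$. Then
\[
\tot{\hat{\bv g}-\tilde{\bv g}}=\sum_{m\in\mathcal M}p_m^2\tot{\bv e_m},\qquad
\tot{\bv e_m}\le\frac{\tot{\bv x_m}+Ts^2/2}{q_mr_m}.
\]
Moreover, $\mathcal Q(\bv x)$ takes at most $d\,(4+\|\bv x\|^2/(8s^2))$ bits in expectation.
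\end{lemma}

\section{Convergence Analysis}\label{sec:conv}
The error in Lemma~\ref{lem:track} is driven by the small vectors $\bv x_{m,t}$, which lets the descent absorb it.

\begin{theorem}[Achievability]\label{thm:up}
Let Assumptions~\ref{a1}--\ref{a2} and \eqref{range} hold. Choose $\eta\le1/(4L)$ such that $q_m\le\beta_m$ for all $m\in\mathcal M$ and $T=\Delta/(\eta\epsilon^2)$ is an integer. Then the scheme of Sec.~\ref{sec:scheme} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bv w_t)\|^2\le\underbrace{\frac{7\Delta}{\eta T}}_{\text{initialization error}}
+\underbrace{2\min\Big\{N\kappa^2\sum_m\big(p_m-\tfrac1N\big)^2,\ G^2\Big(\sum_m\big|p_m-\tfrac1N\big|\Big)^2\Big\}}_{\text{model bias}}\le15\epsilon^2,
\]
and its expected latency is at most $2200\,\ell_N^2\,\mathcal T(\epsilon)$. In particular,
\[
\tau^\star(4\epsilon)\le2200\,\ell_N^2\,\mathcal T(\epsilon).
\]
\end{theorem}
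A valid step size always exists, since $q_m\le128\,\ell_N\eta L/\sqrt N$. The availabilities $\beta_m$ affect the number of rounds, but not the latency bound.

\section{Optimality of the Biased FL Design}\label{sec:opt}
\subsection{A Converse for All Protocols}
\begin{theorem}[Converse]\label{thm:low}
There is an absolute constant $C$ with the following property. Let \eqref{range} hold, put $B=dNL\Delta R_N/(\epsilon^2R_1)$, and suppose that $d\ge C\,\ell_\epsilon\ln B$. Then
\[
\tau^\star\Big(\frac{\epsilon}{C\,\ell_\epsilon^4}\Big)\ge\frac{\mathcal T(\epsilon)}{C}.
\]
\end{theorem}
The two theorems identify the role of bias. The slowest fraction $\max\{\epsilon/G,\epsilon^2/\kappa^2\}$ of the devices can be ignored at accuracy $4\epsilon$. At a polylogarithmically finer accuracy, every remaining rank $m$ imposes its term of \eqref{T} on every protocol. The function $\mathcal T$ can jump when a slow device enters $\mathcal M$, which is why we keep the change of accuracy explicit.

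The hard objective hides a sequence of keys, each of which leads to the next. A clock coordinate is pushed backward unless the current keys are in place. A key earns a decrease of the objective, and it later hands this credit to a key of comparable or larger spatial scale, much as a binary counter carries. Only logarithmically many keys hold credit at any time, so all gradients stay small. To pass a smallest-scale key, the protocol must decode a codeword of which the slow devices hold weak noisy copies.

\subsection{Comparison with Existing Guarantees}
If $G\ge\kappa^2/\epsilon$, the gradient bound is inactive and \eqref{T} factors as
\[
\mathcal T(\epsilon)=\frac{dL\Delta}{\epsilon^2}\,\min\Big\{\sqrt N,\frac\kappa\epsilon\Big\}\,\max_{m\ge N\epsilon^2/\kappa^2}\frac{(m/N)^{3/2}}{R_m}.
\]
Silencing $k\le N/2$ devices and weighting the others equally makes the bias term of \eqref{old} of order $\kappa^2k/N$. In this regime, that term therefore predicts the correct cut-off for all protocols, up to logarithms. For smaller $G$, more devices can be silenced than it suggests.

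The variance term of \eqref{old} is avoidable. That bound certifies accuracy $\epsilon$ only if $T\ge32L\Delta\zeta/\epsilon^4$. On identical links with $\beta_m\le1/2$, this amounts to at least $16\,dL\Delta G^2/\epsilon^4$ expected bits. Up to logarithms, the minimax value is $dL\Delta\min\{\sqrt N/\epsilon^2,\kappa/\epsilon^3\}$ bits.

\begin{remark}
Similar data and local computation cannot replace communication once the accuracy is polylogarithmically below $\kappa$. Take two identical links. To reach accuracy $2\kappa$, one device can follow its own gradient flow until its gradient norm is at most $\kappa/2$. This happens within distance $2\Delta/\kappa$, and sending the point to precision $\kappa/(2L)$ takes $O(d\ln(2L\Delta/\kappa^2))$ bits. By Theorem~\ref{thm:low} with $\epsilon=\kappa/2$, a polylogarithmically finer accuracy requires order $dL\Delta/\kappa^2$ bits.
\end{remark}

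\section{Conclusion}\label{sec:concl}
We characterized the minimax latency of non-convex digital FL for arbitrary link rates, under the gradient and heterogeneity bounds of \cite{AM}. A fixed bias combined with gradient tracking is optimal up to logarithms in the range \eqref{range}. We have not determined the sharp logarithmic factors. The results treat the link rates as given, and they do not address over-the-air aggregation or the strongly convex theorem of \cite{AM}.

\section*{Appendix A}
\noindent\textit{Proof of Theorem~\ref{thm:up}:}
Let $k_0=N-|\mathcal M|$. By \eqref{range}, $k_0<N/2$, so $p_m\le2/N$. Also $\Upsilon_m\ge1$, so $r_m\le\eta L$. Define the finite quantities
\[
X_m=\tot{\bv x_m}+\frac{Ts^2}2,\quad \bar X=\frac1{\ell_N}\sum_{m\in\mathcal M}\frac{X_m}m,\quad
\mathcal E=\tot{\hat{\bv g}-\tilde{\bv g}},\quad M=\sum_{t=0}^{T-1}\E\|\hat{\bv g}_t\|^2 .
\]
Since $q_mr_m=128\ell_N\eta^2L^2m/N^2$, Lemma~\ref{lem:track} gives
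\begin{align}
\mathcal E\le\bar X/(32\eta^2L^2).\label{EX}
\end{align}

\step{Bounding $\bar X$}
The warm-up contributes at most $2L\Delta/T$ to $\sum_t\E\|\bv g_{m,t}-\bv g_{m,t-1}\|^2$. This is at most $Ts^2/2$, because $\eta LT=L\Delta/\epsilon^2\ge4$. By smoothness, the whole sum is at most $Y\triangleq Ts^2/2+\eta^2L^2M$.

If $\Upsilon_m=N/\sqrt m$, then $r_m/q_m\le1/128$. From \eqref{x} and Lemma~\ref{lem:track},
$X_m\le3Y+2r_m^2\tot{\bv e_m}\le3Y+X_m/64$, so $X_m\le4Y$.

Otherwise $r_m=s/\min\{G,\kappa\sqrt{N/m}\}$. Splitting \eqref{x} into three terms gives
\[
X_m\le4Y+3r_m^2\tot{\bv g_m-\tilde{\bv g}}+3\eta^2L^2\mathcal E,\qquad
r_m^2\|\bv g_{m,t}-\tilde{\bv g}_t\|^2\le s^2\Big(4+\frac{m\|\bv g_{m,t}-\tilde{\bv g}_t\|^2}{N\kappa^2}\Big).
\]
The vector $\tilde{\bv g}_t$ is the mean over $\mathcal M$, so $\sum_{m\in\mathcal M}\|\bv g_{m,t}-\tilde{\bv g}_t\|^2\le N\kappa^2$. Hence the terms $r_m^2\tot{\bv g_m-\tilde{\bv g}}/m$ of these devices sum to at most $2Ts^2(4\ell_N+1)\le10\ell_NTs^2$. Altogether,
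\begin{align}
\bar X\le\eta^2L^2(4M+32T\epsilon^2+3\mathcal E).\label{Xbar}
\end{align}
With \eqref{EX}, this yields $29\mathcal E\le4M+32T\epsilon^2$, and so $\mathcal E\le M/4+\frac32T\epsilon^2$.

\step{Bounding the stationarity error}
As in \cite{PAGE}, smoothness and polarization give
\[
\tilde F(\bv w_{t+1})\le\tilde F(\bv w_t)-\frac\eta2\Big(\|\nabla\tilde F(\bv w_t)\|^2+(1-\eta L)\|\hat{\bv g}_t\|^2-\|\hat{\bv g}_t-\tilde{\bv g}_t\|^2\Big).
\]
Sum over $t\ge0$, and use $\Delta/\eta=T\epsilon^2$ and the bound on $\mathcal E$:
\begin{align}
\sum_{t=0}^{T-1}\E\|\nabla\tilde F(\bv w_t)\|^2+\frac M2\le\frac72T\epsilon^2.\label{desc}
\end{align}
Next, $\nabla\tilde F-\nabla F=\sum_m(p_m-\frac1N)\nabla f_m=\sum_m(p_m-\frac1N)(\nabla f_m-\nabla F)$. Apply the triangle inequality to the first sum and, as in \cite{AM}, Cauchy--Schwarz to the second. This bounds $\|\nabla\tilde F-\nabla F\|^2$ by the minimum in the theorem. That minimum equals
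$\min\{\kappa^2k_0/(N-k_0),\,4G^2k_0^2/N^2\}$, which is at most $4\epsilon^2$ by \eqref{ups}. The first claim now follows from \eqref{desc} and $\|\nabla F\|^2\le2\|\nabla\tilde F\|^2+2\|\nabla\tilde F-\nabla F\|^2$.

\step{Bounding the latency}
By \eqref{desc}, $M\le7T\epsilon^2$. Thus $\mathcal E\le4T\epsilon^2$, and \eqref{Xbar} gives $\bar X\le72Ts^2$. By \eqref{T} and \eqref{design}, $q_m/R_m\le128\ell_N\mathcal T(\epsilon)/(mdT)$. The expected latency is therefore at most
\[
\sum_{m\in\mathcal M}\frac{q_md}{R_m}\Big(8T+\frac{X_m}{8s^2}\Big)\le128\cdot17\,\ell_N^2\,\mathcal T(\epsilon).\tag*{\qed}
\]

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:low}:}
Symbols introduced from here on are unrelated to those of the scheme.

\step{Parameters}
Let $m_*$ attain the maximum in \eqref{T}, and put
\[
\Upsilon=\Upsilon_{m_*},\quad k=\lceil m_*/2\rceil,\quad \rho_*=\frac N{m_*\Upsilon},\quad\rho=\min\{1,23\rho_*\},\quad K_0=\frac{L\Delta}{\epsilon^2\Upsilon}.
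\]
By \eqref{ups}, $m_*^{-1/2}\le\rho_*\le1$. Hence $\rho=1$ or $k\rho^2\ge256$. Also $m_*\Upsilon^2/N\le\kappa^2/\epsilon^2\le L\Delta/\epsilon^2$, so $K_0\ge1/\rho_*\ge1$.

Let $J$ be the largest integer with $2^J\le2JK_0$. Then $2\le J=O(\ell_\epsilon)$ and $2^J\ge JK_0$. Set
\[
K=3\cdot2^J-2,\qquad n=\lceil512K(B+4)\rceil,\qquad D=\Big\lfloor\frac{d-1}{30(J+1)}\Big\rfloor .
\]
We have $\ln(KnB)=O(\ln B)$. By taking $C$ large, we may assume that $D$ exceeds any fixed multiple of $\ln(KnB)$.

Greedy packing and Hoeffding's inequality give at least $e^{D/8}$ points of $\{\pm D^{-1/2}\}^D$ at mutual Hamming distance at least $D/4$. These are unit vectors at mutual Euclidean distance at least $1$. Keep a subset $\mathcal U$ and identify it with $\mathbb Z_n\times\mathcal X$, where $|\mathcal X|\ge e^{D/9}\ge n$.

\step{The schedule}
Define sequences of levels by $\Sigma_0=(0)$ and $\Sigma_i=(i,\Sigma_{i-1},\Sigma_{i-1},i)$. The entries of $\Sigma_J$ are the \emph{stages} $j\in[K]$. A stage of level $i$ has scale $\lambda_j=2^i$. The $2^J$ stages of level $0$ are the \emph{leaves}, and they satisfy $2<j<K$. Put $\lambda_j=2^J$ for integers $j\notin[K]$. Consecutive scales differ by at most a factor $2$.

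Each copy of $\Sigma_i$ in the recursion is a \emph{block}. For $i\ge1$, the last stage of a block is the \emph{heir} $j^\uparrow$ of three stages $j$: the first stage of the block and the last stages of its two sub-blocks. Every $j<K$ has exactly one heir, and $\lambda_{j^\uparrow}\in\{\lambda_j,2\lambda_j\}$. Define $\Gamma_j=\lambda_j+\sum_{i:\,i^\uparrow=j}\Gamma_i$. The scales in a block of level $i$ sum to $(2i+1)2^i$, so $\Gamma_j\le(2J+1)\lambda_j$.

The \emph{window} of stage $j$ is $[j-3,j^\uparrow+3]$, with $K^\uparrow=\infty$. A real number $\nu$ lies in at most ten windows of any one level. Indeed, at most seven stages have $|j-\nu|\le3$, and at most three of that level have $j<\nu-3\le j^\uparrow$. Greedy interval coloring thus assigns the stages of each level to ten \emph{slots}, so that stages sharing a slot have disjoint windows.

\step{Random inputs}
All draws below are uniform and independent unless stated otherwise. The fast devices $m>N'\triangleq\lceil N/2\rceil$ share an input $X_B$. For each stage, it contains a list $\alpha_j:\mathbb Z_n\to\mathcal U$ and two tables $\iota_j^\pm:\mathcal X\to\mathbb Z_n$. For $j\pm1\in[K]$, these define pointers
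\[
\pi_j^\pm(\sigma,x)=\alpha_{j\pm1}\big(\sigma+\iota_j^\pm(x)\big),\qquad(\sigma,x)\in\mathcal U .
\]
Draw $I_0,\dots,I_{K+1}\in\mathbb Z_n$ and $x_j^\pm\in\mathcal X$. The true \emph{key} and \emph{words} of stage $j$ are
\[
\bv a_j=\alpha_j(I_j),\qquad\bv u_j^\pm=\big(I_{j\pm1}-\iota_j^\pm(x_j^\pm),\,x_j^\pm\big).
\]
Thus $\pi_j^\pm(\bv u_j^\pm)=\bv a_{j\pm1}$. The \emph{records} $\mathsf r_j=(\bv a_j,\bv u_j^-,\bv u_j^+)$ are i.i.d.\ uniform on $\mathcal U^3$.

The input $X_A$ of the slow half contains $\bv a_1$ and, for each stage, a list of $n$ records. This list has $\mathsf r_j$ at a random position and $n-1$ fresh uniform decoys. At a leaf, each record also carries $k$ independent \emph{$\rho$-copies} of its word $\bv u^+$. A $\rho$-copy flips each sign independently with probability $(1-\rho)/2$. For such a word, let $\bar{\bv u}^+$ be the sum of its copies divided by $k\rho$. For all other words, let $\bar{\bv u}^\pm=\bv u^\pm$.

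Call the inputs \emph{regular} if (a) at each stage, the $n$ entries of $\alpha_j$ and the $n-1$ decoy keys are all distinct, and (b) $\|\bar{\bv u}^+-\bv u^+\|\le1/8$ in every record. Condition (a) fails with probability at most $2Kn^2/|\mathcal U|\le1/16$. Condition (b) is automatic if $\rho=1$. Otherwise, given $\bv u^+$, the coordinates $\xi$ of $\sqrt D(\bar{\bv u}^+-\bv u^+)$ are independent, centered and sub-Gaussian with variance proxy $1/(k\rho^2)\le1/256$. Hence $\E e^{64\xi^2}\le\sqrt2$, and (b) fails with probability at most $Kn\,2^{D/2}e^{-D}\le1/16$. So the inputs are regular with probability at least $7/8$.

\step{The objective}
Let $S(x)=x-\sin(2\pi x)/(2\pi)$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. This is a $C^2$ step with $S(1-x)=1-S(x)$. It satisfies $S'\ge\min\{S,1-S\}$, by convexity on $[0,\frac12]$ and symmetry, and $S'\ge1$ on $[\frac14,\frac34]$. Define
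\[
\omega(\bv x)=S(2-4\|\bv x\|),\qquad\psi(\bv x)=\omega(2\bv x),
\]
and let $\varphi_0,\varphi_1,\Omega$ vanish at $0$, with
\[
\varphi_0'(r)=S(r-1)S(6-r),\qquad\varphi_1'(r)=S(r-1)S(4-r),\qquad\Omega'(r)=S(r-4).
\]
Let $Q(\bv z)=q(\|\bv z\|)$, where $q(0)=q'(0)=0$ and $q''(r)=S(3-r)$, and put $P=\nabla Q$. Then $P(\bv z)=\bv z$ for $\|\bv z\|\le2$, $2\le\|P\|\le3$ elsewhere, and $\|\nabla P\|\le1$.

Let $\mathcal A_j$ and $\mathcal B_j$ be the sets of keys listed at stage $j$ in $X_A$ and $X_B$. If a key repeats in a list of $X_A$, use only its first record. With $r=\|\bv y\|$ and $\hat{\bv y}=\bv y/r$, set
\begin{align}
V_j(\bv y)&=\varphi_0(r)\Big(2-\sum_{\bv a\in\mathcal A_j}\psi(\hat{\bv y}-\bv a)-\sum_{\bv a\in\mathcal B_j}\psi(\hat{\bv y}-\bv a)\Big)-\frac{\varphi_1(r)}2,\label{V}\\
\boldsymbol\theta_j^\pm(\bv y)&=S(r-2)\sum_{\text{records }(\bv a,\bv u^-,\bv u^+)\text{ of stage }j}\omega(\hat{\bv y}-\bv a)\,\bar{\bv u}^\pm,\qquad
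\boldsymbol\xi_j^\pm(\bv z)=\sum_{\bv u\in\mathcal U}\omega(\bv z-\bv u)\,\pi_j^\pm(\bv u).\nonumber
\end{align}
In each sum, the supports of the bumps have disjoint interiors. Norms and directions are differentiated only away from the origin. Hence $P$, $V_j$, $\boldsymbol\xi_j^\pm$ and their first two derivatives are $O(1)$, uniformly in $D$. The same holds for $\boldsymbol\theta_j^\pm$ whenever the vectors $\bar{\bv u}^\pm$ have norm $O(1)$.

The clock is a scalar $t$, read as a stage index $\nu(t)$. Here $\nu(0)=0$ and $\nu'=1/\lambda(\nu)$, where $\lambda(x)=\lambda_j+(\lambda_{j+1}-\lambda_j)S(x-j)$ on $[j,j+1]$. Define the following functions of $t$:
\[
S_j=S\Big(\frac{\nu-j+1}2\Big),\quad c_j=\Gamma_j(S_j-S_{j^\uparrow}),\quad b_j=S(3-|\nu-j|),\quad\gamma_j=S(2-|\nu-j|),
\]
with $S_\infty=0$. For $i=1,2$, the $i$th derivatives of $S_j,b_j,\gamma_j$ are $O(\lambda_j^{-i})$. Therefore the \emph{credits} $c_j$ satisfy
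\begin{align}
0\le c_j=O(J\lambda_j),\qquad c_j'=O(J),\qquad c_j''=O(J/\lambda_j).\label{cb}
\end{align}
At any time at most two $S_j'$, and hence at most eight $c_j'$, are nonzero. The recursion for $\Gamma_j$ gives $\sum_jc_j=\sum_j\lambda_jS_j$. Keeping only the stage nearest to $\nu$, we obtain
\begin{align}
\sum_jc_j'\ge0\ \text{ always},\qquad\sum_jc_j'\ge\tfrac14\ \text{ if }\tfrac12\le\nu\le K.\label{speed}
\end{align}
Let $\Theta(0)=0$ and $\Theta'(t)=(2S(2\nu-1)-1)/8$. This slope is $-1/8$ for $\nu\le1/2$ and $1/8$ for $\nu\ge1$.

The coordinates of $\bv w$ are $t$ and, for each slot of scale $\lambda$, three vectors $\lambda\bv y,\lambda\bv z^+,\lambda\bv z^-\in\mathbb R^D$. Any remaining coordinates are unused. Write $\bv y_j,\bv z_j^\pm$ for the normalized variables of the slot of stage $j$. For a small absolute constant $\mu$, put $\mu_1=\mu^3/J^2$ and $\mu_2=\mu^4/J^2$, and define
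\begin{align}
\Phi(\bv w)={}&\Theta(t)+\sum_{\text{slots}}\lambda\big[\Omega(\|\bv y\|)+\mu_1Q(\bv z^+)+\mu_1Q(\bv z^-)\big]+\sum_{j}(c_j+\mu\lambda_jb_j)V_j(\bv y_j)\nonumber\\
&-\mu_1\sum_{j,\pm}\lambda_j\gamma_j\,\boldsymbol\theta_j^\pm(\bv y_j)^\top P(\bv z_j^\pm)
-\mu_2\sum_{j,\pm}\lambda_{j\pm1}\gamma_j\,\boldsymbol\xi_j^\pm(\bv z_j^\pm)^\top P(\bv y_{j\pm1}).\label{Phi}
\end{align}
Here $j\in[K]$. The last sum omits terms with $j\pm1\notin[K]$, and it includes a starting term $(j,\pm)=(0,+)$ with $\boldsymbol\xi_0^+\equiv\bv a_1$.

\step{The local objectives}
For $m\le k$ and a leaf $j$, let $\boldsymbol\theta_{j,m}$ be $\boldsymbol\theta_j^+$ with each $\bar{\bv u}^+$ replaced by the $m$th copy. Put
\[
\Phi^{(m)}=\mu_1\sum_{j\text{ leaf}}\gamma_j\big(3-\boldsymbol\theta_{j,m}(\bv y_j)^\top P(\bv z_j^+)\big)\ge0 .
\]
Let $\Phi^A$ collect the terms of \eqref{Phi} that come from the sums over $\mathcal A_j$ in \eqref{V}, the starting term, and all $\boldsymbol\theta$-terms except the $\boldsymbol\theta_j^+$ at leaves. The remainder
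$\Phi^B=\Phi-\Phi^A-\frac1{k\rho}\sum_{m\le k}\Phi^{(m)}$
depends only on $X_B$. It contains the offset $-(3\mu_1/\rho)\sum_{j\text{ leaf}}\gamma_j$. Give device $m$ the function
\[
\Phi_m=\frac N{N'}\Phi^A+\mathbf 1\{m\le k\}\frac N{k\rho}\Phi^{(m)}\quad(m\le N'),\qquad
\Phi_m=\frac N{N-N'}\Phi^B\quad(m>N').
\]
These functions average to $\Phi$ and vanish at $\bv0$.

Near any point, only $O(J)$ terms of \eqref{Phi} are nonzero. By \eqref{cb}, the gradient and Hessian of $\Phi_m$ are $O(J^2N/(k\rho))$ for $m\le k$ and $O(J^2/\rho)$ otherwise. Also $\sum_jc_j=O(J2^J)$ and $\Theta\ge-2^J$. Hence, for all inputs, regular or not,
\[
\|\nabla\Phi_m\|+\|\nabla^2\Phi_m\|=O(J^2\Upsilon),\quad
\frac1N\sum_m\|\nabla\Phi_m\|^2=O\Big(\frac{J^4m_*\Upsilon^2}N\Big),\quad
-\inf\Phi_m=O\Big(J2^J+\frac1\rho\Big)=O(J^2K_0).
\]
Recall that $\epsilon\Upsilon\le G$ and $\epsilon^2m_*\Upsilon^2/N\le\kappa^2$. For a large absolute constant $C_0$, Assumptions~\ref{a1} and \ref{a2} therefore hold for
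\[
f_m(\bv w)=\frac{\epsilon^2\Upsilon}{C_0J^2L}\,\Phi_m\Big(\frac{L\bv w}{\epsilon\Upsilon}\Big).
\]

\step{Reduction to finding the last key}
Let $\epsilon'=\epsilon/(C\ell_\epsilon^4)$, with $C$ so large that $4\epsilon'\le\epsilon\mu_2/(10C_0J^2)$. By Lemma~\ref{lem:stat}, on regular inputs any point with $\|\nabla F\|<4\epsilon'$ reveals $\bv a_K$ as the codeword nearest to $\hat{\bv y}_K$.

Take a protocol with accuracy $\epsilon'$ and worst-case expected latency $\tau$. We may assume $16\tau\le\mathcal T(\epsilon)$, since otherwise we are done. Stop the protocol before its latency exceeds $16\tau$. By regularity and two uses of Markov's inequality, it still names $\bv a_K$ with probability at least $3/4$. Fix a seed for which this holds. The resulting deterministic protocol sends at most $\mathcal T(\epsilon)R_N\le B$ bits, of which at most $16\tau R_{m_*}$ come from devices $1,\dots,k$. Let $\Pi$ be its transcript.

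\step{Bounding the information from below}
Let $\bv U=(\bv u_j^+)_{j\text{ leaf}}$. Let $W$ consist of all the random draws above, except the $x_j^+$ at leaves and the copies of the words in $\bv U$. Given $W$, the vector $\bv U$ is in bijection with these $x_j^+$, so $H(\bv U|W)=2^J\ln|\mathcal X|$.

For a leaf $j$, the prefix $\mathsf p_j=(\mathsf r_1,\dots,\mathsf r_{j-1},\bv a_j,\bv u_j^-)$ is determined by $W$ and the earlier words of $\bv U$. Lemma~\ref{lem:skip} gives $H(x_j^+|\Pi,\mathsf p_j)\le\ln(4Bn)+\frac12\ln|\mathcal X|$. By the chain rule,
\begin{align}
I(\bv U;\Pi|W)\ge2^J\Big(\frac D{18}-\ln(4Bn)\Big)\ge\frac{2^JD}{24}.\label{Ilow}
\end{align}

\step{Bounding the information from above}
Given $W$, the objective of device $m\le k$ depends only on its own $\rho$-copy of $\bv U$, and all other objectives are fixed. The transcript is then determined by the bits of devices $1,\dots,k$, and these bit strings form a prefix-free set. Thus $H(\Pi|W)\le16\tau R_{m_*}$. Lemma~\ref{lem:dpi} with $\delta=1/48$, applied for each value of $W$, yields
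\[
I(\bv U;\Pi|W)\le\frac{2^JD}{48}+O(\rho^2\tau R_{m_*}).
\]
Compare this with \eqref{Ilow}, and use $2^J\ge JK_0$, $d=O(JD)$ and $\rho\le23\rho_*$. We conclude that
$\mathcal T(\epsilon)=dK_0/(\rho_*^2R_{m_*})=O(\tau)$. \qed

\section*{Appendix B: Auxiliary Results}
\begin{lemma}[One key]\label{lem:key}
There is an absolute $\delta_0>0$ such that the following holds on regular inputs, with $V=V_j$ and $\bv a=\bv a_j$.
\begin{enumerate}
\item[(i)] Suppose that $r=\|\bv y\|\le5$ and $\|\nabla V(\bv y)\|\le\delta\le\delta_0$. Then $\bv y$ is either \emph{idle}, meaning $r<2$ and $V=O(\delta)$, or \emph{set}, meaning $r\ge3$, $\|\hat{\bv y}-\bv a\|\le1/4$ and $V=-1+O(\delta)$.
\item[(ii)] If $r\le2$ and $0<\delta\le\delta_0$, then $\|\nabla V(\bv y)-\delta\bv a\|\ge\delta/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are clear for $r\le1$, where $V=0$. Let $U(\hat{\bv y})$ be the bracket in \eqref{V}, and call $\{\|\hat{\bv y}-\bv a\|\le1/4\}$ the cap. Since $\mathcal A_j\cap\mathcal B_j=\{\bv a\}$, we have $U\ge1$ off the cap. On the cap, $U=2(1-\psi)$ with $\psi=\psi(\hat{\bv y}-\bv a)$. Let $\bv a_\perp$ be the component of $\bv a$ orthogonal to $\bv y$. The spherical gradient of $\psi$ is a nonnegative multiple of $\bv a_\perp$, with norm at least $\min\{\psi,1-\psi\}$. For $1<r\le3$ we have $V=\varphi_0(r)(U-\frac12)$ and $\varphi_0\le(r-1)\varphi_0'$.

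(i) Let $1<r\le3$. If $|U-\frac12|\ge\frac14$, the radial derivative has size at least $\varphi_0/8$. Otherwise $\hat{\bv y}$ is on the cap with $\psi\in[\frac58,\frac78]$, and the tangential gradient has norm at least $\varphi_0/12$. In both cases $\varphi_0(r)\le12\delta$. As $\varphi_0(2)=1/2$, the point is idle.

Let $3\le r\le5$. The radial derivative is $U-S(4-r)/2$, so $U\le\frac12+\delta$ and $\hat{\bv y}$ is on the cap with $\psi\ge\frac12$. The tangential gradient then gives $U=O(\delta)$. The radial derivative in turn gives $S(4-r)=O(\delta)$. Since $0\le2-\varphi_1(r)\le S(4-r)$, the point is set.

(ii) On the cap, the tangential part of $\nabla V-\delta\bv a$ has norm at least $\delta\|\bv a_\perp\|$. This is at least $\delta/10$ if $\|\hat{\bv y}-\bv a\|\ge1/8$. If $\|\hat{\bv y}-\bv a\|<1/8$, then $U=0$ and the radial part is at most $-\delta/2$.

Off the cap, the radial part is at least $\varphi_0'/2-\delta\,\bv a^\top\hat{\bv y}$. This is at least $\delta/2$ if $\varphi_0'\ge4\delta$ or $\bv a^\top\hat{\bv y}\le-1/2$. In the remaining case, $\|\bv a_\perp\|\ge1/5$ and $\varphi_0\le4\delta S^{-1}(4\delta)$. The tangential part of $\nabla V$ is $O(\varphi_0)$, which is at most $\delta/10$ for small $\delta_0$. The claim follows.
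\end{proof}

\begin{lemma}[Stationary points]\label{lem:stat}
If $\mu$ is a sufficiently small absolute constant, then on regular inputs $\|\nabla\Phi(\bv w)\|<\mu_2/10$ implies $\bv y_K\ne\bv0$ and $\|\hat{\bv y}_K-\bv a_K\|\le1/4$.
\end{lemma}
\begin{proof}
The implied constants below do not depend on $\mu$. The last two sums in \eqref{Phi} have $O(1)$ nonzero terms near $\bv w$, so their gradient is $O(\mu_1)$.

\step{Keys}
Put $A_j=c_j/\lambda_j+\mu b_j$, and call stage $j$ \emph{active} if $A_j\ge\mu^2/J$. Every stage with $|\nu-j|\le2$ is active. For an active stage, $\nu$ lies in its window, so no other stage uses its slot. The gradient in its key coordinates is
$A_j\nabla V_j+\Omega'(\|\bv y_j\|)\hat{\bv y}_j+O(\mu_1)$.
Wherever $\Omega'>0$, the radial derivative of $V_j$ is nonnegative. Hence $A_j\|\nabla V_j\|$ and $\Omega'$ are both $O(\mu_1)$. It follows that $\|\bv y_j\|<5$ and $\|\nabla V_j\|=O(\mu/J)$. By Lemma~\ref{lem:key}(i), every active stage is idle or set. We use these two words only for active stages, and we also regard stage $0$ as set.

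\step{Clock}
A nonnegative $C^2$ function on $\mathbb R$ satisfies $(c')^2\le2c\sup|c''|$. By \eqref{cb}, every inactive stage thus has $c_j'=O(\mu)$. For an active stage, $c_j'=O(J)$ and $V_j$ is within $O(\mu/J)$ of $0$ or $-1$. At most eight $c_j'$ are nonzero, and the terms with $b_j'$ contribute $O(\mu)$. Therefore
\begin{align}
\partial_t\Phi=\Theta'-\sum_{j\in[K]\text{ set}}c_j'+O(\mu).\label{clock}
\end{align}

\step{Words}
Let $j\in[K]$ have $\gamma_j>0$, so that it is active. Then $\boldsymbol\theta_j^\pm=\bv0$ if $j$ is idle, and $\boldsymbol\theta_j^\pm=\bar{\bv u}_j^\pm$ if $j$ is set. With $\bv z=\bv z_j^\pm$, the gradient in the word coordinates gives
\[
\|P(\bv z)-\gamma_j\nabla P(\bv z)\boldsymbol\theta_j^\pm\|=O(\mu).
\]
If $\|\bv z\|\ge2$, the left side is at least $2-9/8$, which is impossible. Hence $\|\bv z-\gamma_j\boldsymbol\theta_j^\pm\|\le1/8$, and $\bv z$ is within $1/4$ of the segment from $\bv0$ to $\bv u_j^\pm$. Every other codeword is at distance at least $\sqrt3/2$ from this segment. So, for $j\pm1\in[K]$, the vector $\boldsymbol\xi_j^\pm(\bv z)$ equals $\bv a_{j\pm1}$ times a number in $[0,1]$. That number is $1$ if $j$ is set and $|\nu-j|\le1$.

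\step{Conclusion}
If $\nu<0$, all $c_j'$ vanish and \eqref{clock} equals $-1/8+O(\mu)$, a contradiction. Suppose that $\nu\in[j,j+1]$ with $0\le j<K$. Then $c_i'\le0$ for every $i\notin\{j,j+1\}$. There are three cases.
\begin{itemize}
\item Both $j$ and $j+1$ are set. The sum in \eqref{clock} is at least $\sum_ic_i'$, so \eqref{speed} gives $\partial_t\Phi\le-1/8+O(\mu)$.
\item Neither is set. Then $\nu\ge1$ and $\partial_t\Phi\ge1/8-O(\mu)$.
\item One is set and the other, say $i$, is idle. By the previous step, the gradient in the key coordinates of $i$ is $A_i\nabla V_i-\varsigma\mu_2\bv a_i$ for some $\varsigma\in[1,2]$. Since $A_i\ge\mu$, Lemma~\ref{lem:key}(ii) applies with $\delta=\varsigma\mu_2/A_i$. The norm of this gradient is at least $\mu_2/10$.
\end{itemize}
Each case is a contradiction, so $\nu>K$. Now $\Theta'=1/8$ and only $c_K'$ can be positive. By \eqref{clock}, stage $K$ is set.
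\end{proof}

The next lemma shows that no leaf can be skipped. It is a pointer-chasing statement with unlimited interaction, a setting studied in \cite{Fischer}. Its proof uses the product structure of transcripts, as in disjointness lower bounds \cite{BJKS}.

\begin{lemma}[Every leaf is revealed]\label{lem:skip}
Let a deterministic protocol send at most $B$ bits and name $\bv a_K$ with probability at least $3/4$. For each leaf $j$, there is a set $\mathcal L\subseteq\mathcal X$, determined by $(\Pi,\mathsf p_j)$, such that $|\mathcal L|\le2Bn$ and $\Pr(x_j^+\in\mathcal L)\ge1/2$.
\end{lemma}
\begin{proof}
Condition on $\mathsf p_j$. Put $\bv u=\bv u_j^+$ and $\mathsf s=(\mathsf r_{j+1},\dots,\mathsf r_K)$, which are independent and uniform. Since $I_{j+1}$ and $x_j^+$ are fresh, $\bv u$ is also independent of $(X_B,I_j)$.

A node $v$ of the protocol tree is reached exactly when $X_A\in\mathcal R_v^A$ and $X_B\in\mathcal R_v^B$, for certain sets $\mathcal R_v^A,\mathcal R_v^B$. Let $q_A,q_B$ be the probabilities of these two events given $(\bv u,\mathsf s)$. Given all records, $X_A$ and $X_B$ are independent, so $v$ is reached with probability $q_Aq_B$. Let $\bar q_A,\bar q_B$ be the averages over $\mathsf s$. Note that $\bar q_B$ does not depend on $\bv u$.

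We use the bounded differences inequality. If $Z$ is a function of independent variables, and changing the $i$th one moves $Z$ by at most $\varepsilon_i$, then $\E e^{a(Z-\E Z)}\le e^{a^2\sum\varepsilon_i^2/8}$ for all real $a$. If $Z\in[0,1]$ obeys this bound with $\sum\varepsilon_i^2\le4K/n$, then every event $\mathcal R$ satisfies
\begin{align}
\E[(\E Z-Z)\mathbf 1_{\mathcal R}]\le\tfrac1{16}\Pr(\mathcal R)+e^{-n/(512K)}\le\tfrac1{16}\Pr(\mathcal R)+e^{-B-4}.\label{conc}
\end{align}

\step{The slow half}
Condition on $\bv u$. Let $E=\{\mathsf s:q_A<\bar q_A\}$ and $Z=\Pr(\mathsf s\in E|X_A)$. The lists after stage $j$ consist of i.i.d.\ records. Given $X_A$, the suffix $\mathsf s$ picks one uniform record from each. Each of at most $Kn$ records thus moves $Z$ by at most $1/n$. Applying \eqref{conc} to the event $X_A\in\mathcal R_v^A$ gives
\begin{align}
\E_{\mathsf s}(\bar q_A-q_A)_+\le\bar q_A/16+e^{-B-4}.\label{qa}
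\end{align}

\step{The fast half}
Call $\bv u$ \emph{heavy} at $v$ if the analogue of \eqref{qa} fails for $q_B$. We claim that the heavy words have fewer than $n$ distinct $\mathcal X$-components. Otherwise, choose $n$ heavy words with distinct components. For each one, let $E_{\bv u}=\{\mathsf s:q_B<\bar q_B\}$, and put
\[
Z=\frac1n\sum_{\text{chosen }\bv u}\Pr(\mathsf s\in E_{\bv u}\,|\,X_B,I_j,\bv u_j^+=\bv u).
\]
In the term $\bv u=(\sigma,x)$ we have $I_{j+1}=\sigma+\iota_j^+(x)$, while the later indices and the $x_i^\pm$ with $i>j$ are fresh.

Given $I_j$ and all of $X_B$ except $\iota_j^+$, the variable $Z$ is an average of $n$ independent terms in $[0,1]$. Its conditional mean is the same expression with $I_{j+1}$ uniform. One entry of a later list $\alpha_i$ moves this mean by at most $1/n$, and one entry of a later table $\iota_i^\pm$ moves it by at most $1/|\mathcal X|$. These entries are independent of each other and of $(\mathsf p_j,I_j)$. Averaging over them makes $\mathsf s$ uniform, whatever the value of $I_j$.

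Multiplying the two exponential moment bounds, we get $\sum\varepsilon_i^2\le1/n+K/n+2K/|\mathcal X|\le4K/n$. For the event $X_B\in\mathcal R_v^B$, the left side of \eqref{conc} is the average of $\E_{\mathsf s}(\bar q_B-q_B)_+$ over the chosen words. This contradicts their heaviness and proves the claim.

\step{Stopping the protocol}
Let $\mathcal L$ contain the $\mathcal X$-components of all words that are heavy at a child of a visited node. Then $|\mathcal L|\le2Bn$. For fixed $\bv u$, stop at the first node that is terminal or has a child at which $\bv u$ is heavy. The stopping nodes do not depend on $\mathsf s$, and there are at most $2^B$ of them. No word is heavy at the root, so $\bv u$ is not heavy at any stopping node.

Both $q_Aq_B$ and $\bar q_A\bar q_B$ are probability distributions on the stopping nodes. The second arises when the two inputs are drawn independently. We have
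\[
(\bar q_A\bar q_B-q_Aq_B)_+\le\bar q_B(\bar q_A-q_A)_++\bar q_A(\bar q_B-q_B)_+ .
\]
Their total variation distance, averaged over $\mathsf s$, is therefore at most $2/16+2^{B+1}e^{-B-4}\le3/16$.

Under $\bar q_A\bar q_B$ the stopping node is independent of $\bv a_K$. It is thus a terminal node naming $\bv a_K$ with probability at most $1/|\mathcal U|\le1/16$. Under the true law, that probability is at most $1/4$. Every successful run with $x_j^+\notin\mathcal L$ stops at such a node. Averaging over $\bv u$ and $\mathsf p_j$ gives $\Pr(x_j^+\in\mathcal L)\ge3/4-1/4$.
\end{proof}

The distributed data processing inequality of \cite{BGMNW} is stated for a binary hypothesis and is then applied coordinate by coordinate. Our words lie in a code, so their coordinates are dependent. We instead use reverse hypercontractivity \cite{MOS}, whose use in converse proofs is developed in \cite{LHV}, and we prove the case we need.

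\begin{lemma}[Data processing for any prior]\label{lem:dpi}
Let $\bv U$ have any law on $\{\pm1\}^b$. Let $k$ players hold conditionally independent $\rho$-copies of $\bv U$, and let $\Pi$ be the transcript of a finite deterministic protocol. For every $\delta\in(0,1)$,
\[
I(\bv U;\Pi)\le\delta b+64(\rho/\delta)^2H(\Pi).
\]
\end{lemma}
\begin{proof}
Put $\sigma=\rho/\delta$. The claim is trivial if $\sigma>1/8$, so let $\sigma\le1/8$ and $p=1-16\sigma^2\ge3/4$. Fix $\bv u$. Let $\bv u'$ be a $\delta$-copy of $\bv u$, and let $\bv X$ be a $\sigma$-copy of $\bv u'$. Then $\bv X$ is a $\rho$-copy of $\bv u$. We first show that, for $f\ge0$ not identically zero,
\begin{align}
\E\ln\E[f(\bv X)|\bv u']\ge\frac1p\ln\E f(\bv X)^p.\label{rh}
\end{align}

For $b=1$, take $u=1$ by symmetry and normalize $\E f=1$. Then $f=1+a(X-\rho)$ with $|a|\le8/7$ and $f\le16/7$. We have $\E[f|u']=1+a(\sigma u'-\rho)$, where the last term is centered and has size below $1/2$. Since $\ln(1+x)\ge x-x^2$ in that range, the left side of \eqref{rh} is at least $-a^2\sigma^2$. By Taylor's theorem,
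\[
\E f^p\le1-\frac{p(1-p)}2\Big(\frac7{16}\Big)^2a^2(1-\rho^2)\le1-\frac{(1-p)a^2}{16}=1-a^2\sigma^2 .
\]
So the right side is at most $-a^2\sigma^2$.

For $b>1$, fix $u_1'$ and apply induction to the other coordinates. The reverse Minkowski inequality for $p<1$ bounds the result below by $\ln\E[g(X_1)|u_1']$, where $g(x)=(\E[f^p|X_1=x])^{1/p}$. The case $b=1$, applied to $g$, completes \eqref{rh}.

Let $P_\rho(v|\bv u)$ be the probability of transcript $v$ when the players hold independent $\rho$-copies of $\bv u$. The inputs that produce $v$ form a product set. Apply \eqref{rh} to the indicator of each factor, add the results, and use Jensen's inequality:
\[
\frac1p\ln P_\rho(v|\bv u)\le\E\ln P_\sigma(v|\bv u')\le\ln\E P_\sigma(v|\bv u')\le\delta b+\ln\bar P(v).
\]
Here $\bar P(v)=2^{-b}\sum_{\bv u'}P_\sigma(v|\bv u')$ is a probability distribution, and we used $\Pr(\bv u'|\bv u)\le2^{-b}(1+\delta)^b$. Averaging over $(\bv U,\Pi)$ and using $-\E\ln\bar P(\Pi)\ge H(\Pi)$ gives $H(\Pi|\bv U)\ge pH(\Pi)-\delta b$. The lemma follows.
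\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The quantizer is unbiased with variance at most $s^2/4$. Its expected length is $2d+\sqrt d\|\bv x\|_1/s\le d(2+\|\bv x\|/s)$. The inequality $a\le2+a^2/8$ gives the stated bound on the payload.

By \eqref{x} and \eqref{v}, $\bv e_{m,t}=(1-r_m)\bv e_{m,t-1}+\bv n_{m,t}$, where $\bv n_{m,t}=\chi_{m,t}\mathcal Q(\bv x_{m,t})/q_m-\bv x_{m,t}$. Given the past, these noise vectors are centered and independent over $m$, with second moments at most $(\|\bv x_{m,t}\|^2+s^2/4)/q_m$. Since $\bv e_{m,-T}=\bv0$, induction gives $\E[\bv e_{m,t}^\top\bv e_{m',t}]=0$ for $m\ne m'$. This proves the identity. Finally,
\[
\E\|\bv e_{m,t}\|^2\le(1-r_m)\E\|\bv e_{m,t-1}\|^2+\frac{\E\|\bv x_{m,t}\|^2+s^2/4}{q_m},
\]
and summing over the fewer than $2T$ rounds proves the inequality.
\end{proof}
\end{document}
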